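# Towards Subject-Independent Gaze Estimation from Few Subjects: The Exact Trade-Off between Subjects and Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appearance-based gaze estimators are trained on many images of few people and then used on people they have never seen. Chen and Shi found that giving every training subject a free bias improves accuracy on new subjects even without calibration, and explained this for linear estimators. This paper treats nonlinear gaze functions. For Gaussian images of high dimension $d$, with a fraction $\rho$ of the variance due to identity, we determine the minimax error over all 1-Lipschitz gaze functions from $I$ subjects with $J=d^\kappa$ images each. Apart from the variance of the mean training bias, it is asymptotic to $1/k_*$, where $k_*$ is the $I/(I+1)$ quantile of the binomial distribution with parameters $\lceil\kappa\rceil$ and $1-\rho$. Thus one subject suffices to learn any Lipschitz function on the whole population, up to an additive constant, and $J$ images of that subject are worth about $J^{1-\rho}$ independent subjects. This holds although the image distributions of different subjects have exponentially small overlap. A single estimator based on gaze decomposition attains the optimal constant both with and without calibration. For nonlinear image formation, we prove that the number of subjects needed is bounded independently of the image dimension and the size of the network.

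## 1 Introduction

Gaze labels are expensive per person and cheap per image. Once a subject has been recruited, a camera can collect thousands of labeled frames. For example, the evaluation subset of MPIIGaze [2] contains 3,000 images of each of 15 subjects. Appearance varies much more between these subjects than within them, and the labels of each subject carry a bias that cannot be seen in the images.

Standard theory gives little reason to expect such data to suffice. The independent units are the subjects, so the usual generalization bounds require the number of subjects to grow with the capacity of the network. For estimating a mean, any number of observations with intra-class correlation $\rho$ is worth at most $1/\rho$ independent ones [3].

Chen and Shi [1] made the puzzle sharper. Their gaze decomposition method fits a free bias for each training subject, so the network learns nothing from label differences between subjects. Nevertheless, its uncalibrated error on new subjects fell for every architecture they tried. In a linear Gaussian model with orthogonal gaze and subject effects, they proved that gaze decomposition finds the optimal estimator from any finite number of subjects as the number of images grows.

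Their argument relies on linearity. A linear function has the same slope everywhere, so a slope measured on one subject is valid for all. A nonlinear function can behave very differently on two subjects.

The question we address is how much of a nonlinear gaze function can be learned from variation within a few subjects. For Gaussian images, we find the best possible error, including its leading constant. It tends to zero as the exponent of the polynomial number of images grows, even with one subject, apart from a constant offset. We also show that discarding the comparisons between subjects costs nothing to first order, whether or not the user is later calibrated.

Finally, we allow any image generator that is Lipschitz in a Gaussian identity code. Here the size of the network affects the number of images needed, but not the number of subjects.

## 2 Related Work

### 2.1 Subject-Dependent Bias

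Gaze decomposition [1] is a nonlinear form of the within estimator for panel data [4]. Xiong *et al.* used mixed effects networks for gaze estimation [5]. Liu *et al.* learned gaze differences between images of one subject [6]. To our knowledge, no minimax analysis of these methods on new subjects is available.

### 2.2 Generalization to New Domains

Baxter bounded the number of training tasks by the capacity of the shared model [7]. Dwork *et al.* characterized the number of domains needed, for a worst-case distribution over domains, by a shattering dimension [8]. Chen *et al.* showed that logarithmically many domains suffice in a linear model with invariant features [9]. In comparison, we assume a model for how subjects vary, and obtain bounds on the number of subjects that involve neither capacity nor dimension.

### 2.3 Regression and Extrapolation in High Dimension

Two results are closest to ours. Bizeul and Klartag showed that the minimax error for 1-Lipschitz functions from $n$ independent Gaussian samples is of order $\log d/\log n$ [10]. For polynomial sample sizes, we determine the constant in this rate and extend it to grouped data.

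Kalavasis *et al.* proved transfer inequalities for polynomial targets between distributions with little overlap [11]. For shifted Gaussians, their constant is polynomial in the size of the shift. Our subjects are about $\sqrt d$ apart, so approximating a Lipschitz target by a polynomial and applying such an inequality would multiply the approximation error by a power of $d$. Our estimator avoids this amplification.

Several of our tools come from earlier work. Extrapolation by Taylor expansion appears in truncated statistics [12], and extrapolation along random directions in random self-reducibility [13]. We use the Möbius invariance of Bergman spaces [14], and Gaussian priors as in Pinsker's work on exact constants [15]. Lemma 3 builds on the construction of first-order Stein kernels from transport maps [16], [17]. Fathi introduced higher-order Stein kernels [18]. The new point in Lemma 3 is an operator norm bound at every order for maps that are only Lipschitz.

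## 3 Methodology

### 3.1 Subject-Dependent Bias

Let $X_{ij}\in\mathbb R^d$ be the $j$th image of the $i$th subject, for $i\le I$ and $j\le J$, with $J\ge2$. Yaw and pitch can be treated separately, so we consider one angle:

$$g_{ij}=f(X_{ij})+b_i+\xi_{ij}.\tag{1}$$

The gaze function $f$ is unknown. The biases $b_i\sim\mathcal N(0,\tau^2)$ and errors $\xi_{ij}\sim\mathcal N(0,\sigma^2)$ are independent of each other and of appearance, with $\tau\ge0$ and $\sigma>0$. The orthogonal model of [1] satisfies (1) with a linear $f$.

### 3.2 Image Formation

We consider two models. In both, the distribution of the unlabeled images is known, and the listed random variables are independent.

In the **Gaussian model**, the whitened images are

$$X_{ij}=c_i+v_{ij},\qquad c_i\sim\mathcal N(0,\Sigma),\quad v_{ij}\sim\mathcal N(0,\mathrm{Id}-\Sigma).\tag{2}$$

The images in [1] have this form. When $\Sigma=\rho\,\mathrm{Id}$, typical subjects are a distance $\sqrt{2\rho d}$ apart, and their image distributions have overlap exponentially small in $d$.

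In the **nonlinear model**,

$$X_{ij}=\phi(c_i,t_{ij})+r\,v_{ij}.\tag{3}$$

The identity code $c_i\in\mathbb R^p$ and the pixel noise $v_{ij}\in\mathbb R^d$ are standard normal, and $0<r\le1$. The vectors $t_{ij}$ describe gaze, head pose and illumination, and have an arbitrary common distribution. The generator $\phi$ is measurable and 1-Lipschitz in $c$.

### 3.3 Training

The gaze decomposition loss of a candidate $f'$ is

$$L(f')=\min_{\hat b_1,\dots,\hat b_I}\sum_{i,j}\big(g_{ij}-f'(X_{ij})-\hat b_i\big)^2.\tag{4}$$

Let $\bar g_i$ be the mean label of subject $i$, and $\bar g$ the overall mean. The loss depends on the labels only through $g_{ij}-\bar g_i$. We call $\hat f$ a *decomposition estimator* if $\hat f-\bar g$ depends on the labels only through these differences. Changing the biases shifts such an estimator by a constant.

### 3.4 Testing and Calibration

Let $X,X'$ be two images of a new subject, and let $D=\hat f-f$. We define

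$$\mathcal E_0=E\,D(X)^2,\qquad \mathcal E_{\rm cal}=\tfrac12E\big(D(X)-D(X')\big)^2,$$

where the expectations include the training set. Without calibration, the mean squared error is $\tau^2+\sigma^2+\mathcal E_0$. If the user's bias is estimated by the mean residual on $S$ random calibration images, it is $(1+1/S)(\sigma^2+\mathcal E_{\rm cal})$.

## 4 Theoretical Analysis

The proofs of both theorems are in the Supplementary Material.

### 4.1 Gaussian Image Formation

Fix $I\ge1$, $\rho\in(0,1)$, $\tau$, $\sigma$ and a non-integer $\kappa>0$. Let $J=\lceil d^\kappa\rceil$ and $N=\lceil\kappa\rceil$. Define

$$q_m=P\big(\mathrm{Bin}(N,1-\rho)>m\big),\qquad k_*=\min\Big\{k\ge1:\ q_k\le\frac1{I+1}\Big\}.$$

Suprema below are over all 1-Lipschitz $f$, and $o(1)$ refers to $d\to\infty$.

**Theorem 1.** *There is a universal constant $C$ such that, with $\eta=C\sqrt{\log(2k_*)/k_*}$, the following hold in the Gaussian model with $\Sigma=\rho\,\mathrm{Id}$.*

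*(a) There is a decomposition estimator that satisfies both*

$$\sup_f\mathcal E_0\le\frac{\tau^2}{I}+\frac{1+\eta}{k_*}+o(1),\qquad \sup_f\mathcal E_{\rm cal}\le(1+\eta)\frac{1-\rho^{k_*}}{k_*}+o(1).$$

*(b) Every estimator satisfies*

$$\sup_f\mathcal E_0\ge\frac{\tau^2}{I}+\frac{1}{(1+\eta)k_*}-o(1),\qquad \sup_f\mathcal E_{\rm cal}\ge\frac{1-\rho^{k_*}}{(1+\eta)k_*}-o(1).$$

*The bound on $\mathcal E_0$ in (a) can be attained for every $\Sigma\preceq\rho\,\mathrm{Id}$.*

Since $\eta\to0$ as $k_*\to\infty$, the leading constants are exact. The theorem has three consequences.

1. **One subject suffices.** For $I=1$ and large $\kappa$, we have $k_*\sim(1-\rho)\kappa$. Apart from the constant offset $b_1$, the error is asymptotic to
$$\frac{\log d}{(1-\rho)\log J}.$$
For $n$ independent images, the same proof gives $\log d/\log n$. The two agree at $n=J^{1-\rho}$.

2. **Further subjects help slowly.** Hoeffding's inequality gives $k_*\le(1-\rho)N+\sqrt{N\log(I+1)/2}+1$. Once $I\ge(1-\rho)^{-N}$, we have $k_*=N$, as for independent images.

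3. **Training need not match testing.** The lower bounds apply to all training procedures, and also when $\tau=0$. Even knowing the true training biases would, to first order, remove only the term $\tau^2/I$.

The estimator in (a) is explicit. It uses fluctuations within a subject to estimate how the mean label would change if that subject's appearance moved slightly towards the test image, and then extrapolates. With $d^\kappa$ images, derivatives up to order $N-1$ can be estimated. The binomial tail $q_m$ measures how much these derivatives reveal about the component of $f$ of degree $m$.

### 4.2 Nonlinear Image Formation

Let $\mathcal F$ be a finite class of 1-Lipschitz functions from $\mathbb R^d$ to $[-1,1]$. For networks of any architecture stored in $m$ bits, $\log|\mathcal F|\le m$. Define

$$\delta=\frac1I+\frac{48(1+\sigma^2)\log|\mathcal F|}{IJ}.$$

**Theorem 2.** *In the nonlinear model, if $\delta<1$, there is a decomposition estimator such that for every $f\in\mathcal F$,*

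$$\mathcal E_{\rm cal}\le\frac{5\log(257/r^2)}{\log(1/\delta)},\qquad \mathcal E_0\le\frac{5\log(257/r^2)}{\log(1/\delta)}+\frac{1+\tau^2+\sigma^2}{I}.$$

*For suitable weights $w\ge0$ that do not depend on the training set, it can be taken to be*

$$\hat f_w=\frac{\sum_{f'\in\mathcal F}w(f')\,e^{-L(f')/(2\sigma^2)}\,f'}{\sum_{f'\in\mathcal F}w(f')\,e^{-L(f')/(2\sigma^2)}},\tag{5}$$

*shifted so that its mean over the image population is $\bar g$.*

The dimensions $d$ and $p$ do not appear, and the size of the class is divided by the total number of images. Eq. (5) is an ensemble of networks that sees the labels only through the gaze decomposition loss.

## 5 Conclusion

This paper shows that variation within a few subjects can determine a nonlinear gaze function on subjects far from all of them. For Gaussian images, a binomial quantile gives the exact trade-off between subjects and images, and one decomposition estimator is minimax to first order with and without calibration. For Lipschitz generators, a larger network calls for more images rather than more subjects.

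These results have limits. They assume a known image distribution, and the uncalibrated bounds assume that the bias is independent of appearance. Theorem 1 is asymptotic, and the constants in Theorem 2 are too large to predict errors on present datasets. We show that matched training cannot do better to first order in the worst case, but not that any particular matched training procedure does worse. We do not know whether the weights in (5) can be found efficiently, or whether one subject with polynomially many images suffices for every Lipschitz generator.

---

# Supplementary Material: Detailed Theoretical Analysis

## S1 Preliminaries

The Hermite tensors are defined by $e^{\langle\theta,x\rangle-|\theta|^2/2}=\sum_l\langle\theta^{\otimes l},H_l(x)\rangle/l!$. We use the following standard facts about the standard Gaussian measure [19].

Every $f\in L^2$ is an orthogonal sum of components $f_l=\langle T_l,H_l\rangle$, with $T_l$ symmetric and $\|f_l\|^2=l!\,|T_l|^2$. If $X,X'$ have cross-covariance $\rho\,\mathrm{Id}$, then

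$$\sum_l l\|f_l\|^2=E|\nabla f|^2,\qquad \tfrac12E\big(f(X)-f(X')\big)^2=\sum_l(1-\rho^l)\|f_l\|^2.\tag{6}$$

For Hilbert-valued $Y$ (Lipschitz in the first identity),

$$E[Y\otimes H_k]=E[\nabla Y\otimes H_{k-1}],\qquad |E[Y\otimes H_k]|^2\le k!\,E|Y|^2.\tag{7}$$

Also, $\partial_aH_k=k\,\mathrm{Sym}(e_a\otimes H_{k-1})$.

In Sections S1–S3, we write $r=\sqrt{1-\rho}$ and $O_m=q_m/(1-q_m)$. Positive constants $C',c'$ may depend on the fixed parameters, but not on $d$ or $f$.

For a real power series $\chi(\alpha)=\sum_n\chi_n\alpha^n$, define

$$\|\chi\|_m^2=\sum_n\chi_n^2\Big/\binom{n+m}{m}.$$

The two parts of the following lemma give the upper and the lower bound.

**Lemma 1.** *(i) For $0\le m<N$, there is a linear combination $\ell_m$ of the derivatives of orders $0,\dots,N-m-1$ at $\sqrt\rho$ such that*

$$\ell_m(1)=1,\qquad\sum_{n\ge1}\binom{n+m}m\ell_m(\alpha^n)^2=\frac1{O_m}.$$

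*(ii) For $m\ge0$ and $\epsilon>0$, there is a polynomial $\chi$ with $\chi(0)=1$, with a zero of order at least $\max(N-m,0)$ at $\sqrt\rho$, and with $\|\chi\|_m^2\le1+O_m+\epsilon$.*

*Proof.* If $m\ge N$, take $\chi=1$. Suppose $m<N$. The norm defines a Hilbert space with reproducing kernel $(1-\alpha\alpha')^{-m-1}$. The involution $\varphi(\alpha)=(\sqrt\rho-\alpha)/(1-\sqrt\rho\,\alpha)$ satisfies

$$1-\varphi(\alpha)\varphi(\alpha')=\frac{r^2(1-\alpha\alpha')}{(1-\sqrt\rho\,\alpha)(1-\sqrt\rho\,\alpha')}.$$

Hence the map $\chi\mapsto r^{m+1}(1-\sqrt\rho\,\alpha)^{-m-1}\chi(\varphi(\alpha))$ is unitary.

Let $\mathcal Z$ be the subspace of functions vanishing to order $N-m$ at $\sqrt\rho$. The unitary map takes $\mathcal Z$ onto the functions vanishing to that order at $0$. It takes $1$ to $r^{m+1}\sum_n\binom{n+m}m\rho^{n/2}\alpha^n$. Writing $1=\psi+\zeta$ with $\zeta\in\mathcal Z$ and $\psi\perp\mathcal Z$, we obtain

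$$\|\psi\|_m^2=\sum_{n<N-m}\binom{n+m}m\rho^n(1-\rho)^{m+1}=q_m.$$

The last equality holds because the sum is the probability that the $(m+1)$st success occurs within $N$ trials of success probability $1-\rho$.

For (i), take $\ell_m=\langle\,\cdot\,,\psi\rangle_m/q_m$. It vanishes on $\mathcal Z$, so it is a combination of the stated derivatives. It has $\ell_m(1)=1$ and squared norm $1/q_m=1+1/O_m$. Parseval's identity gives the claim.

For (ii), note that $\zeta(0)=\langle\zeta,1\rangle_m=1-q_m$. Thus $\zeta/(1-q_m)$ equals $1$ at $0$ and has squared norm $1+O_m$. Polynomials are dense in $\mathcal Z$, since they are dense in the whole space and $\mathcal Z$ is closed with finite codimension. ∎

The next lemma shows that the odds $O_m$ fall quickly.

**Lemma 2.** *For integers $k\ge0$ and $\Delta\ge1$, we have $O_{k+2\Delta}\le e^{-\Delta^2/(k+2\Delta)}O_k$.*

*Proof.* Let $p_j$ be the binomial probabilities. The sequence $j!\,p_j$ is log-concave. So for $i\le k$ and $j>k+2\Delta$,

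$$p_ip_j\le p_{i+\Delta}\,p_{j-\Delta}\prod_{l=1}^{\Delta}\frac{i+l}{j-\Delta+l}\le p_{i+\Delta}\,p_{j-\Delta}\Big(\frac{k+\Delta}{k+2\Delta}\Big)^{\Delta}.$$

Summing over $i$ and $j$ gives $(1-q_k)q_{k+2\Delta}\le e^{-\Delta^2/(k+2\Delta)}(1-q_{k+2\Delta})q_k$. ∎

## S2 Proof of Theorem 1(a)

**Latent variables.** Suppose $\Sigma\preceq\rho\,\mathrm{Id}$. We can write $v_{ij}=v'_{ij}+ru_{ij}$, with independent $v'_{ij}\sim\mathcal N(0,\rho\,\mathrm{Id}-\Sigma)$ and standard normal $u_{ij}$. Then

$$X_{ij}=\sqrt\rho\,y_{ij}+ru_{ij},\qquad y_{ij}=(c_i+v'_{ij})/\sqrt\rho,$$

and each $y_{ij}$ is standard normal.

The learner draws these latent variables from their conditional distribution given the images. By (1), this reproduces their joint distribution with the images and labels, so we may treat them as observed. Averaging the final estimator over this draw can only reduce its errors.

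**Extrapolation.** For independent standard normal $x,y,u$ and $\alpha^2+\beta^2<1$, let

$$G(\alpha,\beta)=E_u\,f\big(\alpha y+\beta x+\sqrt{1-\alpha^2-\beta^2}\,u\big).$$

Here $x$ is the test image, and the training data correspond to $(\alpha,\beta)=(\sqrt\rho,0)$. Applying this average to the generating function of the Hermite tensors gives

$$G(\alpha,\beta)=\sum_{n,m\ge0}\alpha^n\beta^mf_{n,m},\qquad f_{n,m}=\binom{n+m}m\big\langle T_{n+m},H_n(y)\otimes H_m(x)\big\rangle.$$

The $f_{n,m}$ are orthogonal, $f_{0,m}=f_m(x)$, and $\|f_{n,m}\|^2=\binom{n+m}m\|f_{n+m}\|^2$. The series converges in $L^2$ locally uniformly on the complex unit ball, so it can be differentiated term by term.

Fix $0\le k<N$ and define

$$\Lambda G=\sum_{m=0}^k\ell_m\Big(\frac1{m!}\partial_\beta^mG(\cdot,0)\Big).$$

This is a combination of derivatives of total order at most $N-1$ at $(\sqrt\rho,0)$, and $\Lambda1=1$. By Lemma 1(i),

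$$\Lambda G=\sum_{m\le k}f_m(x)+Z(y,x),\qquad Z=\sum_{m\le k}\sum_{n\ge1}\ell_m(\alpha^n)f_{n,m}.$$

The remainder $Z$ has mean zero in $y$ and degree at most $k$ in $x$. Since $\|f_l\|\le1$ for $l\ge1$,

$$EZ^2\le\sum_{m\le k}\frac1{O_m}\le\frac{k+1}{O_k}.\tag{8}$$

**The estimator.** Let $s=1-\alpha^2-\beta^2$. Let $W(\alpha,\beta)$ be the density ratio of $\mathcal N(\alpha y+\beta x,s\,\mathrm{Id})$ to $\mathcal N(\sqrt\rho\,y,r^2\mathrm{Id})$ at the point $\sqrt\rho\,y+ru$. Explicitly,

$$\log W=-\frac d2\log\frac s{r^2}-\frac{|ru-(\alpha-\sqrt\rho)y-\beta x|^2}{2s}+\frac{|u|^2}2.$$

Put $Q(x,y,u)=\Lambda W$. Differentiating under the integral gives $E_uQ=1$ and $E_u[f(\sqrt\rho\,y+ru)\,Q]=\Lambda G$. We use the decomposition estimator

$$\hat f(x)=\bar g+\frac1{I(J-1)}\sum_{i,j}(g_{ij}-\bar g_i)\,Q(x,y_{ij},u_{ij}).\tag{9}$$

**Sampling error.** At $(\sqrt\rho,0)$ we have $W=1$ and

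$$\partial_\alpha\log W=\frac{\sqrt\rho\,(d-|u|^2)}{r^2}+\frac{\langle u,y\rangle}r,\qquad\partial_\beta\log W=\frac{\langle u,x\rangle}r.$$

These are $O(\sqrt d)$ in every $L^q$ with $q<\infty$. Higher derivatives of $\log W$ are linear combinations of $d$ and inner products among $x,y,u$, so they are $O(d)$. By the chain rule and Hölder's inequality, a derivative of $W$ of order $n$ is $O(d^{n/2})$ in $L^4$. Hence $\|Q\|_4^2\le C'd^{N-1}$.

Condition on $x$ and all $c_i,b_i$. The contribution of subject $i$ to (9) is a sample mean plus a sample covariance of $J$ independent copies of $(g,Q)$. Since $Q$ has conditional mean one, this contribution has conditional mean $b_i+E[\Lambda G\mid x,c_i]$.

The sample covariance is a U-statistic with kernel $\frac12(g-g')(Q-Q')$, so its variance is at most $2/J$ times the second moment of the kernel. Gaussian concentration gives $\|g-g'\|_4\le C'$. Including the sample mean, the expected conditional variance of $\hat f(x)$ is at most $C'd^{N-1}/J=o(1)$.

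**Total error.** Let $\bar b$ be the mean training bias. Up to a term that is $o(1)$ in $L^2$ uniformly in $f$,

$$D(x)=\bar b-\sum_{l>k}f_l(x)+\frac1I\sum_iE[Z(y_{i1},x)\mid x,c_i].$$

The three terms are orthogonal. Given $x$, the last is an average of independent centered variables. Let

$$V=\frac1{k+1}+\frac{k+1}{IO_k}.$$

By (6) and (8), $\mathcal E_0\le\tau^2/I+V+o(1)$. If $\Sigma=\rho\,\mathrm{Id}$, then (6) also gives $\mathcal E_{\rm cal}\le(1-\rho^{k+1})V+o(1)$, because $(1-\rho^l)/l$ is decreasing and the last term has degree at most $k$.

If $k_*$ exceeds a large universal constant, take $\Delta=\lceil\sqrt{3k_*\log k_*}\,\rceil$ and $k=k_*-1-2\Delta$. Then $0\le k<N$, since $k_*\le N$. The definition of $k_*$ gives $IO_{k_*-1}>1$, so $IO_k\ge k_*^3$ by Lemma 2. Therefore

$$V\le\frac1{k_*-2\Delta}+\frac1{k_*^2}\le\frac{1+\eta}{k_*}.$$

For smaller $k_*$, take $\hat f=\bar g$. It has $\mathcal E_0\le\tau^2/I+2+o(1)$ and, in the isotropic case, $\mathcal E_{\rm cal}\le1-\rho$. Enlarging $C$ completes the proof. ∎

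## S3 Proof of Theorem 1(b)

Let $\Delta=\lceil C_1\sqrt{k_*\log(2k_*)}\,\rceil$ and $k=k_*+2\Delta+3\ge6$, where $C_1$ is a large universal constant. Since $IO_{k_*}\le1$, Lemma 2 gives

$$IO_{k-3}\le e^{-\Delta^2/(k_*+2\Delta)}\le k^{-3}.$$

By Lemma 1(ii), there is a polynomial $\chi$, independent of $d$, with $\chi(0)=1$, with a zero of order at least $\max(N-k,0)$ at $\sqrt\rho$, and with

$$\|\chi\|_{k-3}^{2I}\le e^{2/k^3}\le1+3/k^3.\tag{10}$$

**The prior.** Define

$$a_k=\frac1{k+2},\qquad a_l=\frac{a_k}{k^2}\binom k3\Big/\binom l3\quad\text{for }k<l\le k+I\deg\chi.$$

Since $\sum_{l>k}\frac1{(l-1)(l-2)}=\frac1{k-1}$, we have $\sum_l la_l\le\frac{k+1}{k+2}$. Define $\lambda\in(0,1)$ by $\lambda^6=\frac{k+1}{k+2}$.

On the unit sphere, let

$$Y(\omega)=\sum_l\sqrt{a_l}\,\langle\Xi_l,\omega^{\otimes l}\rangle,$$

where the tensors $\Xi_l$ have independent standard normal entries. Then

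$$E\big(Y(\omega)-Y(\omega')\big)^2=2\sum_la_l\big(1-\langle\omega,\omega'\rangle^l\big)\le\lambda^6|\omega-\omega'|^2.$$

Let $\pi$ be the projection onto the ball of radius $\lambda\sqrt d$, and let $\mu\sim\mathcal N(0,\nu^2)$ be independent of $Y$. Our prior is the law of the 1-Lipschitz function

$$f(x)=\mu+\min_{|\omega|=1}\big\{Y(\omega)+|\pi(x)-\lambda\sqrt d\,\omega|\big\}.$$

**Reduction to a Gaussian problem.** Fix $x$ with $|x|\ge\lambda\sqrt d$, and write $\hat x=x/|x|$. The Sudakov–Fernique inequality [20], by comparison with a linear process, gives

$$E\sup_{|\omega-\hat x|\le R}\big(Y(\hat x)-Y(\omega)\big)\le\lambda^3R\sqrt d.$$

All variances in this supremum are at most $R^2$. By the Borell–TIS inequality [20], it exceeds $\lambda^2R\sqrt d$ with probability at most $e^{-c'd}$.

Take a union bound over $R=2\lambda^j$ for $0\le j\le d$. Outside the exceptional event, every $\omega$ in a shell $\lambda R<|\omega-\hat x|\le R$ satisfies $Y(\hat x)-Y(\omega)\le\lambda\sqrt d\,|\omega-\hat x|$. Only the innermost ball can lower the minimum below $Y(\hat x)$, so

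$$|f(x)-\mu-Y(\hat x)|\le2\lambda^d\sqrt d.$$

An image has norm below $\lambda\sqrt d$ with exponentially small probability. Hence this bound holds at all $IJ+2$ training and test images with probability $1-o(1)$.

Since $\sigma>0$, replacing $f(x)$ by $\mu+Y(\hat x)$ changes the conditional law of the labels on this event by $o(1)$ in total variation. It therefore changes the Bayes risk by $o(1)$ when the squared error is truncated at any fixed level.

After the replacement, condition on all images and all $c_i$. The target is $\mu+\Phi(Y)$ for $\mathcal E_0$ and $\Phi(Y)$ for $\mathcal E_{\rm cal}$, where respectively

$$\Phi(Y)=Y(\hat X),\qquad\Phi(Y)=\big(Y(\hat X)-Y(\hat X')\big)/\sqrt2.$$

The target is jointly Gaussian with the labels, so its posterior mean also minimizes the truncated loss. Letting $d\to\infty$ and then removing the truncation, it suffices to bound its posterior variance from below in probability.

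Reveal the numbers $\mu+b_i$, which can only lower this variance. The data then split into the independent parts $(\mu+b_i)_i$ and $(Y(\hat X_{ij})+\xi_{ij})_{ij}$, so the posterior variances of $\mu$ and $\Phi(Y)$ add. That of $\mu$ does not depend on $d$, and tends to $\tau^2/I$ as $\nu\to\infty$.

For $h(\omega)=\sum_l\langle\Psi_l,\omega^{\otimes l}\rangle$ with symmetric $\Psi_l$, put $\|h\|_Y^2=\sum_l|\Psi_l|^2/a_l$. The Cauchy–Schwarz inequality for the posterior precision matrix of the $\Xi_l$ gives

$$\operatorname{Var}\big(\Phi(Y)\mid\text{data}\big)\ge\frac{\Phi(h)^2}{\|h\|_Y^2+\sigma^{-2}\sum_{i,j}h(\hat X_{ij})^2}.\tag{11}$$

**A perturbation hidden from all training subjects.** Project $c_1,\dots,c_I$ onto the orthogonal complement of $X,X'$, and apply Gram–Schmidt to obtain $e_1,\dots,e_I$. In the two cases let, respectively,

$$P(\omega)=\langle\omega,\hat X\rangle^k,\qquad P(\omega)=\big(\langle\omega,\hat X\rangle^k-\langle\omega,\hat X'\rangle^k\big)/\sqrt2,$$

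and let $|P|$ be the norm of the coefficient tensor. We take

$$h(\omega)=P(\omega)\prod_{i=1}^I\chi\big(\langle\omega,e_i\rangle\big).$$

Since $\chi(0)=1$, we have $\Phi(h)=|P|^2$. This equals $1$ in the first case. In the second, it equals $1-\langle\hat X,\hat X'\rangle^k$, which tends to $1-\rho^k$ in probability.

With probability $1-o(1)$, for all $i,j$, the three numbers

$$\langle\hat X_{ij},\hat X\rangle,\qquad\langle\hat X_{ij},\hat X'\rangle,\qquad\langle\hat X_{ij},e_i\rangle-\sqrt\rho$$

are at most $\log d/\sqrt d$ in absolute value. This follows from Gaussian tail bounds, since $\langle c_i,e_i\rangle^2/\rho$ is chi-squared with $d-i-1$ degrees of freedom and $v_{ij}$ is independent of $e_i$. The degree of $P$ and the order of the zero of $\chi$ add up to at least $N$. Hence

$$\sum_{i,j}h(\hat X_{ij})^2\le C'J(\log d)^{2N}d^{-N}=o(1).$$

It remains to bound $\|h\|_Y$. Expanding the product gives orthogonal terms indexed by $(n_1,\dots,n_I)$. Let $n=\sum_in_i$. The coefficient tensor of $P\prod_i\langle\omega,e_i\rangle^{n_i}$ has squared norm $|P|^2k!\prod_in_i!/(k+n)!$. For $n\ge1$,

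$$\frac{a_k}{a_{k+n}}\cdot\frac{k!\prod_in_i!}{(k+n)!}=k^2\,\frac{(k-3)!\prod_in_i!}{(k-3+n)!}\le k^2\prod_i\binom{k-3+n_i}{n_i}^{-1}.$$

Summing with the weights $\prod_i\chi_{n_i}^2$ and using (10),

$$\|h\|_Y^2\le\frac{|P|^2}{a_k}\Big(1+k^2\big(\|\chi\|_{k-3}^{2I}-1\big)\Big)\le(k+6)|P|^2.$$

By (11), the posterior variance of $\Phi(Y)$ is at least $|P|^2/(k+6)-o(1)$ in probability. Since $k\ge k_*$ and $k+6\le(1+\eta)k_*$, both bounds follow. ∎

*Remark.* The proof also covers independent images, $\Sigma=0$, with $k_*=N$. For the upper bound, use any sufficiently small $\rho$. For the lower bound, take $k=N+5$ and $\chi=1$.

## S4 Proof of Theorem 2

For bounded $f$, let $U(c,t,v)=f(\phi(c,t)+rv)$. Define $\mathcal H=L^2(t,v)$ and $\mathcal H_j=L^2\big(t;(\mathbb R^d)^{\otimes j}\big)$, and put

$$U_j(c)=\frac{E_v[U\,H_j(v)]}{\sqrt{j!}}\in\mathcal H_j,\qquad U_{j,k}=\frac{E_c[U_j(c)\otimes H_k(c)]}{\sqrt{k!}}.$$

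We subtract $Ef(X)$ from $U_{0,0}$, so that the $U_{j,k}$ are the Hermite coefficients of $U-Ef(X)$.

Let $U^\circ(c)=U(c,\cdot,\cdot)-E[U\mid c]\in\mathcal H$. This is what gaze decomposition can observe about subject $c$. The next lemma recovers every coefficient from it with no dependence on dimension.

**Lemma 3.** *For all $j,k\ge0$, there are linear maps $R_{j,k}(c)$ on $\mathcal H$, measurable in $c$ and independent of $f$, such that*

$$U_{j,k}=E[R_{j,k}(c)U^\circ(c)],\qquad\|R_{j,k}(c)\|^2\le\binom{j+k}k\Big(\frac{256}{r^2}\Big)^k.$$

*Proof.* Let $F=f*\mathcal N(0,r^2\mathrm{Id})$, which has bounded derivatives of all orders. Then $U_j=r^j\nabla^jF(\phi(c,t))/\sqrt{j!}$. By the chain rule, almost everywhere,

$$\nabla_cU_j=\frac{\sqrt{j+1}}r\,\Pi(c)\,U_{j+1},\tag{12}$$

where $\Pi(c)$ applies $(\partial_c\phi)^\top$ to one tensor index and has norm at most one.

Put $M_{j,k}=(16/r)^k\sqrt{(j+k)!/j!}$. For $j\ge1$, call a linear map *basic of type $(j,k)$* if it has the form

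$$f\mapsto M_{j,k}^{-1}\,\Gamma\,E[A(c)U_j(c)\otimes H_k(c)].$$

Here $A(c)$ is a measurable family of operators from $\mathcal H_j$ to a separable Hilbert space, $\Gamma$ is a fixed operator, and both have norm at most one. By (7), the value of a basic map has norm at most $\|U\|_{L^2}$. A basic map with $k=0$ already has the form $E[R(c)U^\circ(c)]$ with $\|R(c)\|\le1$.

We claim that a basic map with $k\ge1$ is a nonnegative combination of four basic maps with total weight at most $0.92$.

Since $A$ need not be differentiable, we first smooth it. Let $P_z$ be the Ornstein–Uhlenbeck semigroup in $c$, and put

$$A_s=\int_0^\infty e^{-z}P_{sz}A\,dz,\qquad s=\frac{r^2}{32(j+k)}.$$

Then $\|A_s\|\le1$. Mehler's formula and Bessel's inequality give $\sum_a|\partial_aP_zA\,x|^2\le|x|^2/(2z)$ for every vector $x$, and likewise for $A^*$. Integrating in $z$, both maps

$$x\mapsto(\partial_aA_s\,x)_a,\qquad(x_a)_a\mapsto\sum_a\partial_aA_s\,x_a$$

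have norm at most $\sqrt{2/s}$.

The resolvent equation for $A_s$ states that $E[AV]=E[A_sV]+s\sum_aE[\partial_aA_s\,\partial_aV]$ whenever $V$ and $\nabla V$ are square integrable. Apply it to $V=U_j\otimes H_k$, and use (7) on the first term:

$$\begin{aligned}E[AU_j\otimes H_k]={}&E[(\nabla A_s)U_j\otimes H_{k-1}]+E[A_s\nabla U_j\otimes H_{k-1}]\\&+sk\,\mathrm{Sym}\,E[(\nabla A_s)U_j\otimes H_{k-1}]+s\,E\Big[\sum_a\partial_aA_s\,\partial_aU_j\otimes H_k\Big].\end{aligned}$$

By (12), the four terms are multiples of basic maps of types $(j,k-1)$, $(j+1,k-1)$, $(j,k-1)$ and $(j+1,k)$. After division by $M_{j,k}$, their weights are at most

$$\sqrt{\frac2s}\,\frac{M_{j,k-1}}{M_{j,k}}=\frac12,\qquad\frac{\sqrt{j+1}}r\frac{M_{j+1,k-1}}{M_{j,k}}=\frac1{16},\qquad\frac{sk}2\le\frac1{64},$$

and

$$\sqrt{2s}\,\frac{\sqrt{j+1}}r\frac{M_{j+1,k}}{M_{j,k}}=\frac14\sqrt{\frac{j+k+1}{j+k}}\le\frac13.$$

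This proves the claim.

Apply the claim repeatedly to every term with $k\ge1$. The total weight never exceeds one, and after $m$ rounds the terms with $k\ge1$ have weight at most $0.92^m$. In the limit, every basic map equals $E[R(c)U^\circ(c)]$ with $\|R(c)\|\le1$.

Since $M_{j,k}^2/k!$ is the stated bound, the lemma follows for $j\ge1$. For $j=0$ and $k\ge1$, (7) and (12) show that $E[U_0\otimes H_k]$ is a basic map times $M_{1,k-1}/r\le M_{0,k}$. Finally, take $R_{0,0}=E_v$. ∎

We next bound the error of gaze decomposition on the training subjects. The argument is standard and uses Hoeffding's representation of U-statistics [21].

**Lemma 4.** *Let $\tilde f$ minimize $L$ over $\mathcal F$. Then*

$$E\,\frac1I\sum_i\operatorname{Var}(\tilde f-f\mid c_i)\le\frac{48(1+\sigma^2)\log|\mathcal F|}{IJ},$$

*where each variance is over a fresh image of subject $i$.*

*Proof.* Write $L(f')=(J-1)\sum_iS_i(f')$, where $S_i$ is the sample variance of the residuals of subject $i$. Let $h=f'-f$, $m=\lfloor J/2\rfloor$ and $\lambda=1/(4(1+\sigma^2))$. For a pair of images, let $\Delta h$ and $\Delta\xi$ denote differences across the pair.

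The quantity $S_i(f')-S_i(f)$ is the average, over all choices of $m$ disjoint pairs, of the mean of $\frac12(\Delta h)^2-\Delta h\,\Delta\xi$ over those pairs. Since $|\Delta h|\le4$,

$$E_\xi\exp\Big(-\lambda\big[\tfrac12(\Delta h)^2-\Delta h\,\Delta\xi\big]\Big)\le e^{-\lambda(\Delta h)^2/4}\le1-\frac{\lambda(\Delta h)^2}8.$$

Given $c_i$, the right side has mean at most $\exp(-\lambda\operatorname{Var}(h\mid c_i)/4)$. Jensen's inequality and the conditional independence of disjoint pairs give

$$E\exp\Big(\lambda m\sum_i\big[\tfrac14\operatorname{Var}(h\mid c_i)-S_i(f')+S_i(f)\big]\Big)\le1.$$

Sum over $f'\in\mathcal F$, use $L(\tilde f)\le L(f)$, and apply Jensen's inequality again. The result follows from $m\ge J/3$. ∎

*Proof of Theorem 2.* As in Section S2, draw the $c_i$ from their conditional distribution given the images. Let $\tilde U^\circ$ correspond to $\tilde f$. For $j+k\le n$, put

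$$\hat U_{j,k}=\frac1I\sum_iR_{j,k}(c_i)\,\tilde U^\circ(c_i).$$

With $U^\circ$ in place of $\tilde U^\circ$, this would be an unbiased average of independent terms, and $|U^\circ(c)|\le1$. Lemma 4 controls the effect of the replacement. Therefore

$$E|\hat U_{j,k}-U_{j,k}|^2\le2\delta\binom{j+k}k\Big(\frac{256}{r^2}\Big)^k.$$

These bounds sum to at most $4\delta(257/r^2)^n$. The omitted coefficients contribute at most $2/(n+1)$, because

$$\sum_{j,k}(j+k)|U_{j,k}|^2=E|\nabla_cU|^2+E|\nabla_vU|^2\le2.$$

Symmetrize the $\hat U_{j,k}$ in each group of indices, which cannot increase their errors. Let $\hat U$ be the function with these coefficients. It has mean zero. Set

$$\hat f(x)=\bar g+E\big[\hat U(c,t,v)\mid\phi(c,t)+rv=x\big].$$

Take $n=\lfloor\log(1/\delta)/(2\log(257/r^2))\rfloor$. Since conditional expectation is a contraction,

$$E\operatorname{Var}_X(D)\le\frac2{n+1}+4\sqrt\delta\le\frac{5\log(257/r^2)}{\log(1/\delta)}.\tag{13}$$

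Both bounds follow, because $\mathcal E_{\rm cal}\le E\operatorname{Var}_X(D)$ and

$$\mathcal E_0-E\operatorname{Var}_X(D)=E\big(\bar g-Ef(X)\big)^2\le\frac{1+\tau^2+\sigma^2}I.$$

To obtain the form (5), we use the classical least favorable prior argument. Given the images, the centered labels have likelihood proportional to $e^{-L(f')/(2\sigma^2)}$. So $\hat f_w$ is a Bayes rule based on these data, for the prior $w$ and the loss $\operatorname{Var}_X(D)$.

Let $\mathcal R_f(w)$ be its risk at $f$, which is continuous in $w$ by dominated convergence. Choose a probability vector $w$ that maximizes the Bayes risk $\mathcal B(w)=\sum_fw(f)\mathcal R_f(w)$. Fix $f\in\mathcal F$, and let $w'$ be $(1-\epsilon)w$ plus mass $\epsilon$ at $f$. Then

$$\mathcal B(w)\ge\mathcal B(w')\ge(1-\epsilon)\mathcal B(w)+\epsilon\,\mathcal R_f(w').$$

Thus $\mathcal R_f(w')\le\mathcal B(w)$, and letting $\epsilon\to0$ gives $\mathcal R_f(w)\le\mathcal B(w)$. The Bayes risk is at most the worst-case risk of the estimator constructed above. Hence $\hat f_w$ satisfies (13) for every $f\in\mathcal F$, and shifting its mean to $\bar g$ completes the proof. ∎
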